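\documentclass[11pt]{article}
\usepackage[textwidth=17cm,textheight=24cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\Dirac}{Dirac}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\aco}{aco}
\newcommand{\1}{\mathbf{1}}
\newcommand{\xB}{\mathcal{B}}
\newcommand{\xF}{\mathcal{F}}
\newcommand{\xG}{\mathcal{G}}
\newcommand{\xN}{\mathcal{N}}
\newcommand{\xO}{\mathcal{O}}
\newcommand{\xQ}{\mathcal{Q}}
\newcommand{\xR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pn}{\widetilde{P}_{n}}

\begin{document}
\title{How small can the sub-sample be?\\
Optimal survey sampling from large data sets, for every class of functions}
\author{Claude}
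\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A large data set is to be replaced by a weighted sub-sample that reproduces,
  within $\eps$, the empirical mean of every function in a class $\xF$. We
  determine the smallest size that is enough for all data sets. Up to
  universal constants in the size and in the scale, it is the fat-shattering
  dimension at scale $\eps$ of the symmetric convex hull of $\xF$. There is no
  logarithmic factor, no factor $\eps^{-2}$, and no entropy or regularity
  assumption. In geometric terms, the approximate Carath\'eodory and Radon
  numbers of any subset of any normed space are equivalent. A size of the same
  order suffices when the units must be selected from summary measures alone
  and then serve for all outcomes. We also treat prescribed inclusion
  probabilities. As a consequence, we characterize the classes for which a
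  vanishing fraction of the $N$ observations carries the whole empirical
  process. A targeted estimator learned from such a sub-sample is
  $\sqrt{N}$-consistent and as efficient as if it had been learned from all the
  data. Two examples illustrate the results.\\~\\
  keywords: approximate Carath\'eodory theorem; coreset; fat-shattering
  dimension; survey sampling; targeted minimum loss estimation (TMLE)
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $N$ observations $O_1,\ldots,O_N$ are stored and that our learning
algorithm can process only $n\ll N$ of them. Bertail, Chambaz and
Joly~\cite{BCJ} propose to select the $n$ observations by survey sampling and
to carry out targeted learning~\cite{vdLR} with the Horvitz-Thompson (HT)
measure of the sub-sample in place of the empirical measure $P_N$. Their
analysis, which builds on~\cite{BCC}, controls the HT measure uniformly over a
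class $\xF$ of influence functions. The resulting confidence intervals have
width of order $1/\sqrt{n}$, against $1/\sqrt{N}$ for the complete data.
Optimizing the inclusion probabilities, as is done in~\cite{BCJ} and more
recently in~\cite{CM,KB}, improves the constant but not the order.

We ask how much of this loss is unavoidable. Let $n(\eps)$ be the smallest $n$
such that every data set, whatever its size, contains $n$ observations carrying
a probability measure $\Pn$ with
\begin{equation}
  \label{eq:goal}
  \sup_{f\in\xF}\Big|\int f\,d\Pn-\int f\,dP_N\Big|\le\eps.
\end{equation}
If $\xF$ contains the relevant losses and influence functions and if
$\eps=o(1/\sqrt{N})$, then nothing is lost at first order by learning from
$\Pn$. Our first theorem implies that, for every class $\xF$,
\begin{equation}
  \label{eq:headline}
  \tfrac12\,d(\eps)\le n(\eps)\le 800\,\big(d(\eps/4)+1\big),
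\end{equation}
where $d(\eps)$ is the fat-shattering dimension of the symmetric convex hull of
$\xF$. Fat-shattering dimensions are known to characterize uniform laws of
large numbers~\cite{ABCH}, but a random sample needs order $\eps^{-2}$
observations even for one function. By~\eqref{eq:headline}, for a well chosen
sample the dimension itself is the sample size.

In~\cite{BCJ} the selection depends only on summary measures of the
observations, and the inclusion probabilities are supplied by the user. Our
second and third theorems deal with these two constraints in turn.

Problem~\eqref{eq:goal} has been studied under several names: balanced
sampling, quadrature, coresets, the approximate Carath\'eodory problem. There
are three classical kinds of upper bounds.
\begin{itemize}
\item Linear algebra balances finitely many functions. This gives
  Carath\'eodory's theorem, the cube method~\cite{DT}, and Novak's bound by
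  Kolmogorov widths in the uniform norm~\cite{Novak}.
\item Random sampling gives Maurey's lemma~\cite{Pisier} and bounds by entropy
  or shattering integrals~\cite{MV,RV}. It cannot beat the rate $1/\sqrt{n}$.
\item Repeated halving bounds the error by a series of normalized
  discrepancies at sizes $n,2n,4n,\ldots$~\cite{MWW,Matousek,KL,RR,DM}.
  Hereditary discrepancy is in turn described by volumes, up to a logarithmic
  factor~\cite{DNTT}.
\end{itemize}
Each method is sharp for some classes and not for others. The closest works
are those of Reis and Rothvoss~\cite{RR}, who apply halving in general normed
spaces, and of Mendelson~\cite{Mendelson}, who bounds the discrepancy of
subgaussian classes and relates discrepancy to shattering. The lower bound
in~\eqref{eq:headline} is an easy observation of the latter kind. The new part
is the matching upper bound. To our knowledge, no characterization of $n(\eps)$
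valid for all classes was available.

The proofs use the Sauer-Shelah lemma~\cite{Sauer}, the $\eps$-net argument of
Haussler and Welzl~\cite{HW}, and a recursion on the part of the data that a
random sample fails to handle, in the spirit of Clarkson~\cite{Clarkson}. The
main new fact is that Carath\'eodory's elimination can be organized so that the
total mass moved stays bounded. The second theorem also uses Elton's
theorem~\cite{Elton} and a sample compression argument~\cite{LW}.

\paragraph{Organization.}
Section~\ref{sec:main} states the three theorems and deduces when sub-sampling
is lossless. Section~\ref{sec:examples} works out two examples and applies the
theorems to targeted learning. All proofs are in the appendix.

\section{Optimal sub-sampling}
\label{sec:main}

Let $\xF$ be a non-empty class of real functions on a set $\xO$, with
$\sup_{f\in\xF}|f(o)|<\infty$ for each $o\in\xO$. We write
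$\mu f\equiv\int f\,d\mu$ and $\|\mu\|_{\xF}\equiv\sup_{f\in\xF}|\mu f|$, and we
denote by $\aco(\xF)$ the convex hull of $\xF\cup(-\xF)$. In this section the
data are arbitrary points of $\xO$, not necessarily distinct.

\subsection{Sub-samples and the complexity of a class}

\paragraph{Weighted sub-samples.}
Given $O_1,\ldots,O_N$, we identify $a\in\xR^N$ with the signed measure
$\sum_i a_i\Dirac(O_i)$ and set $|a|_1\equiv\sum_i|a_i|$. Thus $P_N$ is the
uniform probability vector. A weighted sub-sample of size $n$ is a probability
vector $q$ with at most $n$ non-zero coordinates. The best accuracy that can be
guaranteed is
\[
  e(n,N)\equiv\sup_{O_1,\ldots,O_N}\ \min_{q\text{ of size }n}\|q-P_N\|_{\xF}.
\]

\paragraph{Shattering scales.}
For $m\ge1$, define
\begin{equation}
  \label{eq:gamma}
  \gamma_m\equiv\gamma_m(\xF)\equiv\sup_{o_1,\ldots,o_m\in\xO}\
  \min_{|a|_1=1}\ \sup_{f\in\xF}\Big|\sum_{j=1}^m a_jf(o_j)\Big|\in[0,\infty].
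\end{equation}
This sequence is non-increasing, and $\gamma_1=\sup_{f}\|f\|_\infty$. By
separation of convex sets, the minimum in~\eqref{eq:gamma} is the largest
$\gamma$ such that the closure of $\{(f(o_j))_{j\le m}:f\in\aco(\xF)\}$
contains $[-\gamma,\gamma]^m$. So $\gamma_m$ is the supremum of the margins
with which $\aco(\xF)$ shatters $m$ points (see also~\cite{MS}). We set
$d(\eps)\equiv\sup\{m:\gamma_m>\eps\}$, with $\sup\emptyset=0$.

\subsection{Main theorems}

\begin{theorem}[Optimal size]
  \label{thm:main}
  Let $m\ge1$ and $r\ge2$ be integers.
  \begin{enumerate}[(i)]
  \item For every data set and every probability vector $p$, for instance
    $p=P_N$, there is a random probability vector $q$ with $E[q]=p$, each
    realization of which has size at most $200r^2m$ and satisfies
    \[
      \|q-p\|_{\xF}\le(2+4/r)\,\gamma_m.
    \]
  \item If $n<m\le N$, then
    $e(n,N)\ge 2(m-n)\lfloor N/m\rfloor N^{-1}\gamma_m$.
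  \end{enumerate}
  In particular \eqref{eq:headline} holds and, for $800\le n\le N/2$,
  \begin{equation}
    \label{eq:twosided}
    \tfrac12\,\gamma_{2n}\le e(n,N)\le4\,\gamma_{\lfloor n/800\rfloor}.
  \end{equation}
\end{theorem}

Next, let $O_i=(V_i,Y_i)$, where $V_i$ is a summary measure and $Y_i$ a bounded
outcome. Many losses and influence functions have the form $b_0(V)+Yb_1(V)$.
For such functions the units can be selected before any outcome is read.

\begin{theorem}[Selection from the summary measures]
  \label{thm:summary}
  There is a universal constant $C$ with the following property. Let $\xB$ be a
  pointwise bounded class of functions of $V$, let $800\le n\le N$ and
  $m\equiv\lfloor n/800\rfloor$. For all $V_1,\ldots,V_N$ there is a set $S$ of
  $n$ indices such that
  \begin{equation}
    \label{eq:L1}
    \frac1N\sum_{i=1}^N|b(V_i)|\le
    C\Big(\frac1n\sum_{i\in S}|b(V_i)|+\gamma_m(\xB)\Big)
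    \quad\text{for all }b\in\aco(\xB).
  \end{equation}
  With this same $S$, for every $(Y_1,\ldots,Y_N)\in[-1,1]^N$ there are
  pseudo-outcomes $\widetilde Y_i\in[-C,C]$, $i\in S$, such that
  \begin{equation}
    \label{eq:pseudo}
    \sup_{b\in\xB}\Big|\frac1N\sum_{i=1}^NY_ib(V_i)
    -\frac1n\sum_{i\in S}\widetilde Y_ib(V_i)\Big|\le C\gamma_m(\xB).
  \end{equation}
\end{theorem}

Finally, we impose the inclusion probabilities and the HT weights.

\begin{theorem}[Prescribed inclusion probabilities]
  \label{thm:HT}
  There is a universal constant $C$ with the following property. For every data
  set and every $\pi\in(0,1]^N$ whose sum $n$ is an integer, there is a random
  $\eta\in\{0,1\}^N$ with $E[\eta]=\pi$, each realization of which satisfies
  $\sum_i\eta_i=n$ and
  \begin{equation}
    \label{eq:HT}
    \Big\|\frac1N\sum_{i=1}^N\frac{\eta_i}{\pi_i}\Dirac(O_i)-P_N\Big\|_{\xF}
    \le\frac{C}{N\min_i\pi_i}\sum_{m=1}^n\gamma_m.
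  \end{equation}
\end{theorem}

\paragraph{Comments.}
The scale in Theorem~\ref{thm:main} is exact. Taking $r$ large in (i), and
$N=m$ large in (ii), shows that
$\lim_n\sup_Ne(n,N)=2\lim_m\gamma_m$.

Let $\xO$ be a subset of a normed space and $\xF$ the dual unit ball. Suppose
that any $m$ points of $\xO$ satisfy an approximate linear relation
$\|\sum_ja_jo_j\|\le\gamma$ with $|a|_1=1$. Theorem~\ref{thm:main} says that
every point of the convex hull of $\xO$ is then within $4\gamma$ of a convex
combination of $800m$ points of $\xO$. For $\gamma=0$ this is, up to the
constant, the usual derivation of Carath\'eodory's theorem. For $\gamma>0$ that
derivation fails, because each eliminated point adds to the error.

Theorem~\ref{thm:summary} is sharp in the same sense as
Theorem~\ref{thm:main}. Take $N=2n$ points that nearly attain
$\gamma_{2n}(\xB)$, and $Y_i\equiv1$. Whatever $S$ and $\widetilde Y$, the
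signed measure in~\eqref{eq:pseudo} has $n$ coordinates equal to $1/N$, so no
bound below $\gamma_{2n}(\xB)/2$ can hold. Inequality~\eqref{eq:L1} also shows
that an element of $\aco(\xB)$ is determined in $L^1(P_N)$, up to
$2C\gamma_m(\xB)$, by $n$ of its values. For recovery in the uniform norm, the
analogous bound by entropy numbers loses a factor of order $n$~\cite{Ullrich};
see~\cite{KU} for a survey. When $\xB$ spans a space of dimension less than $m$,
\eqref{eq:L1} is a one-sided discretization inequality of the type studied
in~\cite{LMT}.

If $\min_i\pi_i\ge cn/N$, as in~\cite{BCJ}, then the bound~\eqref{eq:HT} is of
the order of the average of $\gamma_1,\ldots,\gamma_n$. This matches
\eqref{eq:twosided} when $\gamma_m\asymp m^{-1/\alpha}$ with $\alpha>1$. For
faster decay, HT weights can be strictly worse than free weights. For instance,
a single non-constant indicator function has $\gamma_2=0$, yet equal weights
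leave a rounding error of order $1/n$.

In all three theorems every observation is read, either to select the units or
to compute their weights or pseudo-outcomes. This cannot be avoided at accuracy
$o(1/\sqrt N)$: if half of $N$ fair coins are left unread, their mean is not
known to that accuracy. The saving is in the amount of data that is kept and
passed to the learning algorithm. The constants are not optimized, and we make
no claim about running times.

\subsection{Lossless sub-sampling}

Call a sequence of sizes $n=n(N)\le N/2$ {\em lossless} if
$\sqrt N\,e(n,N)\to0$.

\begin{corollary}
  \label{co:lossless}
  The following are equivalent: (a) $\lfloor N/2\rfloor$ is lossless; (b) some
  $n=o(N)$ is lossless; (c) $\sqrt m\,\gamma_m\to0$. If
  $\gamma_m\asymp m^{-1/\alpha}$ with $0<\alpha<2$, then $n$ is lossless if and
  only if $n/N^{\alpha/2}\to\infty$.
\end{corollary}

The next proposition collects three standard facts. Let
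$H_s(\eps,\xF)$ be the supremum, over finitely supported probability measures
$\rho$, of the logarithm of the $\eps$-covering number of $\xF$ in $L^s(\rho)$.

\begin{proposition}
  \label{pr:facts}
  \begin{enumerate}[(i)]
  \item $d(\eps)\le8H_1(\eps/4,\aco(\xF))$.
  \item If $\xF$ is uniformly bounded and
    $\int_0^1\sqrt{H_2(\eps,\xF)}\,d\eps<\infty$, then
    $\sqrt m\,\gamma_m\to0$.
  \item If $\gamma_{2m}>8\eps$ and $N\ge m$, then any function of the data from
    which $(P_Nf)_{f\in\xF}$ can always be recovered within $\eps$ takes at
    least $e^{m/8}$ values.
  \end{enumerate}
\end{proposition}

By (ii), every bounded class with a finite uniform entropy integral, which is
assumption {\bf A2*} of~\cite{BCJ}, has lossless sub-samples of size $o(N)$. By
(iii), a summary of any kind needs of order $d(8\eps)$ bits. Thus no
compression scheme does better than survey sampling, up to constants in the
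size and in the scale and up to the cost of storing one weighted record.

\section{Two examples}
\label{sec:examples}

Let $O=(W,A,Y)\in[0,1]^k\times\{0,1\}\times[0,1]$ consist of a context, an
exposure and an outcome, and let $V\equiv(A,W)$. In both examples
$\xF\equiv\xB\cup Y\xB$ for a class $\xB$ of functions of $V$, so that
$\gamma_m(\xB)\le\gamma_m(\xF)$. Implicit constants may depend on $\xB$. The
estimates of $\gamma_m$ below are classical. They show how little has to be
checked.

\subsection{Smooth functions}
\label{subsec:holder}

Let $\xB$ consist of the $b$ such that $b(0,\cdot)$ and $b(1,\cdot)$ lie in a
H\"older ball of order $\beta>k/2$. This is a Donsker class. The entropy of
$\aco(\xF)\subset\xB+Y\xB$ in the uniform norm is $O(\eps^{-k/\beta})$
\cite[Theorem~2.7.1]{vdVW}, so $\gamma_m\lesssim m^{-\beta/k}$ by
Proposition~\ref{pr:facts}. Sums of $m$ disjoint bumps with arbitrary signs
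give the reverse inequality. Hence $n$ is lossless if and only if
$n/N^{k/(2\beta)}\to\infty$.

\subsection{Functions of bounded sectional variation}
\label{subsec:hal}

Let $\xB$ consist of the functions $b(a,w)=\int\1\{u\le w\}\,d\mu_a(u)$, where
$\mu_0,\mu_1$ are signed measures of total variation at most a fixed constant.
This Donsker class underlies the highly adaptive lasso~\cite{HAL}.

We follow Beck's argument for boxes (see~\cite{Matousek}). Given $m$
observations, replace each coordinate of $W$ by its rank, breaking ties
arbitrarily, and set $L\equiv(1+\lceil\log_2m\rceil)^k$. Each observation lies
in $L$ dyadic boxes, and each orthant is a disjoint union of at most $L$ of
them. Fewer than $m/8$ boxes contain more than $8L$ observations. For each such
box, require $a\in[-1,1]^m$ to be orthogonal to the restrictions to the box of
$A$, $1-A$, $YA$ and $Y(1-A)$. An extreme point of the resulting polytope has
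$|a|_1\ge m/2$ and $\|a\|_{\xF}\lesssim L^2$. Thus $\gamma_m\lesssim L^2/m$,
and $n$ is lossless as soon as $n/(\sqrt N(\log N)^{2k})\to\infty$.

\subsection{Targeted learning in the settings of
  Sections~\ref{subsec:holder} and~\ref{subsec:hal}}

Now let $O_1,\ldots,O_N$ be independent with law $P_0$. Put
$Q_0(A,W)\equiv E_{P_0}[Y|A,W]$ and $g_0(a|W)\equiv P_0(A=a|W)$. As in the first
example of~\cite{BCJ}, the parameter is $\psi_0\equiv P_0\Delta Q_0$, where
$\Delta Q\equiv Q(1,W)-Q(0,W)$. With $h_g\equiv(2A-1)/g(A|W)$, its efficient
influence function is $D_0\equiv h_{g_0}(Y-Q_0)+\Delta Q_0-\psi_0$. Define
$Q_{g,t}$ by $\logit Q_{g,t}\equiv\logit Q+th_g$, and let
$\ell(Q)\equiv-\log(1-Q)-Y\logit Q$ be the logistic loss. We assume:
\begin{description}
\item[A1 (working models)] $Q_0\in\xQ$ and $g_0\in\xG$, where $\xQ$ is a class
  of regression functions and $\xG$ a class of conditional laws of $A$ given
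  $W$, both uniformly bounded away from $0$ and $1$.
\item[A2 (complexity)] A uniformly bounded $P_0$-Donsker class $\xB$ contains
  $\log(1-Q_{g,t})$, $\logit Q_{g,t}$, $\log g$, $h_g$, $h_gQ_{g,t}$ and
  $\Delta Q_{g,t}$ for all $Q\in\xQ$, $g\in\xG$ and $|t|\le1$.
\end{description}
For instance, under {\bf A1}, assumption {\bf A2} holds with $\xB$ as in
Section~\ref{subsec:holder} if $\xQ$ and $\xG$ are bounded in H\"older norm.

Let $\Pn$ be a realization of the sub-sample of Theorem~\ref{thm:main}, with
$r=2$ and $m=\lfloor n/800\rfloor$. Alternatively, select $S$ by
Theorem~\ref{thm:summary} and set
$\Pn(b_0+Yb_1)\equiv n^{-1}\sum_{i\in S}(w_ib_0(V_i)+\widetilde Y_ib_1(V_i))$,
where $w$ and $\widetilde Y$ are the pseudo-outcomes of $(1,\ldots,1)$ and of
$(Y_1,\ldots,Y_N)$. Let $Q_n$ minimize $\Pn\ell(Q)$ over $\xQ$, let $g_n$
maximize $\Pn\log g$ over $\xG$, and let $t_n$ minimize
$\Pn\ell((Q_n)_{g_n,t})$ over $|t|\le1$. We assume that these optimizers exist.
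The TMLE is $\psi_n^*\equiv\Pn\Delta Q_n^*$, with
$Q_n^*\equiv(Q_n)_{g_n,t_n}$. All these steps use the sub-sample only.

\begin{corollary}
  \label{co:tmle}
  Under {\bf A1} and {\bf A2}, if
  $\sqrt N\gamma_{\lfloor n/800\rfloor}(\xB\cup Y\xB)\to0$, then
  \[
    \sqrt N(\psi_n^*-\psi_0)=\sqrt N\,P_ND_0+o_P(1).
  \]
  Hence, if $\Sigma_n$ consistently estimates $P_0D_0^2>0$, then
  $[\psi_n^*\pm\xi_{1-\delta/2}\sqrt{\Sigma_n/N}]$ has asymptotic coverage
  $1-\delta$, where $\xi_{1-\delta/2}$ is the standard Gaussian quantile.
\end{corollary}

No rate is assumed for $Q_n$ and $g_n$. The proof shows that they converge
faster than $N^{-1/4}$, although they are fitted on $n$ observations. The
conclusion also holds for the HT measure of Theorem~\ref{thm:HT} whenever the
bound~\eqref{eq:HT} is $o(1/\sqrt N)$. Note that the lower bounds of
Section~\ref{sec:main} concern the whole class and the worst data set. They do
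not exclude smaller sub-samples tailored to a single parameter.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

Write $[N]\equiv\{1,\ldots,N\}$. A {\em cone of order $D$} is a set
$\xN\subset\xR^N\setminus\{0\}$, stable under multiplication by positive
numbers, such that every set of $D$ indices contains the support of an element
of $\xN$. It need not be convex. We say that $y$ is {\em reached from $x$ at
cost $c$} if $y-x$ is a finite sum $\sum_ja^{j}$ of elements of $\xN$ with
$\sum_j|a^{j}|_1\le c$.

\begin{proposition}
  \label{pr:core}
  Let $\xN$ be a cone of order $D$ whose elements have coordinates summing to
  zero. Let $x\in[0,1]^N$ with $|x|_1\le D$, and let $r\ge2$ be an integer.
  Then some $y\in[0,1]^N$ with at most $64r^2D$ non-zero coordinates is reached
  from $x$ at cost $(2+4/r)|x|_1$.
\end{proposition}

We first deduce the theorem. In (i) we may assume $\gamma_m<\infty$. For
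$\lambda\in\xR^N$, set
\begin{equation}
  \label{eq:cone}
  \xN_{m,\lambda}\equiv\Big\{a\ne0:\|a\|_{\xF}\le\gamma_m|a|_1,\
  \sum_ia_i=0,\ \langle\lambda,a\rangle=0\Big\}.
\end{equation}
This is a cone of order $3m$. Indeed, split $3m$ indices into three blocks of
size $m$. By~\eqref{eq:gamma}, each block supports a non-zero vector satisfying
the inequality in~\eqref{eq:cone}. Their supports being disjoint, all linear
combinations of the three vectors satisfy it too, and a non-trivial one solves
the two equations.

Let $G$ be the compact set of probability vectors $q$ of size at most
$200r^2m$ with $\|q-p\|_{\xF}\le(2+4/r)\gamma_m$. By
Proposition~\ref{pr:core} with $x=p$, for every $\lambda$ there is $q\in G$
with $\langle\lambda,q\rangle=\langle\lambda,p\rangle$. So no hyperplane
strictly separates $p$ from $G$, and $p$ lies in the convex hull of $G$. This
is (i).

For (ii), take $m$ points that nearly attain $\gamma_m$, and form a data set of
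size $N$ in which each appears at least $\lfloor N/m\rfloor$ times. For $q$ of
size $n$, view $q-P_N$ as a vector $a$ on these $m$ points. Its coordinates sum
to zero, and at least $m-n$ of them are at most $-\lfloor N/m\rfloor/N$. Hence
$|a|_1\ge2(m-n)\lfloor N/m\rfloor/N$, which gives (ii).

The choices $r=2$ in (i) and $m=2n$ in (ii) yield~\eqref{eq:twosided}. They
also yield~\eqref{eq:headline}, since $\gamma_{d(\eps/4)+1}\le\eps/4$ and
$e(n,2n)\ge\gamma_{2n}$.

\subsection*{Proof of Proposition~\ref{pr:core}}

A pair $(A,B)$ of disjoint subsets of $[N]$ is {\em separated} if no $a\in\xN$
is non-negative on $A$, non-positive on $B$ and zero elsewhere. A pair of
disjoint subsets is {\em almost separated} if $(A\setminus R,B)$ is separated
for some $R\subset A$ with $|R|\le D$. Both properties are preserved when $A$
and $B$ are replaced by subsets.

\begin{lemma}
  \label{lem:count}
  For any cone of order $D$ and any $T\subset[N]$, the number of $A\subset T$
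  such that $(A,T\setminus A)$ is separated is at most
  $\sum_{j<D}\binom{|T|}{j}$.
\end{lemma}

\begin{proof}
  Otherwise, by the Sauer-Shelah lemma, these sets $A$ have all possible traces
  on some $T'\subset T$ with $|T'|=D$. Then $(A',T'\setminus A')$ is separated
  for every $A'\subset T'$. But $T'$ supports some $a\in\xN$, and
  $A'=\{i:a_i>0\}$ gives a contradiction.
\end{proof}

\begin{lemma}
  \label{lem:net}
  For every probability measure $\nu$ on $[N]$ and every integer $r\ge2$, there
  is $S\subset\supp\nu$ with $|S|\le16r^2D$ such that $\nu(U)\le1/r$ whenever
  $(S,U)$ is almost separated.
\end{lemma}

\begin{proof}
  Set $t\equiv8D$ and $M\equiv16r^2D$. Draw $z_1,\ldots,z_M$ independently from
  $\nu$, and let $T$ be the set of their values. For $J\subset[M]$ with
  $|J|=t$, put $A_J\equiv\{z_j:j\notin J\}$ and $B_J\equiv\{z_j:j\in J\}$. Let
  $E_J$ be the event that $A_J$ and $B_J$ are disjoint and almost separated.

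  On $E_J$, the set $B_J$ determines $J$. Choosing first $R\subset T$ and then
  applying Lemma~\ref{lem:count} to $T\setminus R$, we see that at most
  $(\sum_{j\le D}\binom Mj)^2\le(16er^2)^{2D}$ of the events $E_J$ occur
  together. They have equal probabilities, and there are
  $\binom Mt\ge(2r^2)^{8D}$ of them. Hence
  \[
    P(E_J)\le(e/r^6)^{2D}\le r^{-t}.
  \]
  Fix $J$, and fix values of $(z_j)_{j\notin J}$ given which $E_J$ has
  probability at most $r^{-t}$. Let $S\equiv A_J$. If $(S,U)$ is almost
  separated, then $E_J$ occurs whenever the $t$ remaining draws fall in $U$. So
  $\nu(U)^t\le r^{-t}$.
\end{proof}

The proposition is now proved in three steps. We may assume $x\ne0$.

{\em Step~1: absorption.} Let $\nu$ be a probability measure on $\supp x$ and
let $S$ be given by Lemma~\ref{lem:net}. Start from $y=x$, and put
\[
  R\equiv\{i\in S:y_i=1\},\qquad U\equiv\{i\notin S:y_i>0\}.
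\]
If $(S\setminus R,U)$ is not separated, take $a\in\xN$ witnessing this, add to
$y$ the largest multiple of $a$ that keeps it in $[0,1]^N$, and update $R$ and
$U$. Each such move enlarges $R$ or shrinks $U$, so the process stops. At that
time $(S,U)$ is almost separated, because $|R|\le|y|_1=|x|_1\le D$. Therefore
\[
  \supp y=S\cup U\subset\supp x,\qquad|S|\le16r^2D,\qquad\nu(U)\le1/r.
\]
Every move carries mass from outside $S$ into $S$, and costs twice the mass
carried. So the total cost is at most $2(|x|_1-|y\1_U|_1)$.

{\em Step~2: recursion.} Let $s\equiv64D$. We claim that from every $x$ as in
the statement one reaches, at cost $6|x|_1$, a vector of $[0,1]^N$ supported on
at most $3s$ points of $\supp x$. We argue by induction on $|\supp x|$. There
is nothing to prove if $|\supp x|\le3s$.

Otherwise, apply Step~1 with $r=2$ and $\nu=x/|x|_1$. Since $y\le x$ on $U$,
the remaining mass $u\equiv|y\1_U|_1$ is at most $|x|_1/2$. Also, $U$ is a
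proper subset of $\supp x$. By induction, from $y\1_U$ we reach at cost $6u$
some $y'\in[0,1]^N$ supported on at most $3s$ points of $U$. The vector
$y\1_S+y'$ lies in $[0,1]^N$ and has at most $4s$ non-zero coordinates. Apply
Step~1 to it, with $r=2$ and with $\nu$ now {\em uniform} on its support. At
most $s+4s/2=3s$ coordinates survive. The total cost is at most
\[
  2(|x|_1-u)+6u+2|x|_1\le6|x|_1,
\]
which proves the claim.

{\em Step~3: concluding.} Apply Step~1 to $x$ with the given $r$ and
$\nu=x/|x|_1$. Then apply Step~2 to $y\1_U$, whose mass $u$ is at most
$|x|_1/r$. The cost is at most $2(|x|_1-u)+6u\le(2+4/r)|x|_1$, and the final
support has at most $16r^2D+192D\le64r^2D$ points. \qed

\section{Proof of Theorem~\ref{thm:summary}}

We use the following result of Elton~\cite{Elton}; see also~\cite{MV}. {\em
There is a universal $c\in(0,1)$ such that, if $x_1,\ldots,x_M$ lie in the unit
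ball of a real normed space and $E\|\sum_j\sigma_jx_j\|\ge M/20$ for $\sigma$
uniform on $\{\pm1\}^M$, then some $T\subset[M]$ with $|T|\ge cM$ satisfies
$\|\sum_{j\in T}u_jx_j\|\ge c\sum_{j\in T}|u_j|$ for all real $u_j$.}

\begin{lemma}
  \label{lem:freeze}
  Let $\xN\subset\xR^M$ be a cone of order $D\le M/20$. At least half of the
  $\sigma\in\{\pm1\}^M$ have the following property. For every
  $v\in[0,1]^M$ there is a sum $a$ of elements $a^l$ of $\xN$, all with
  $\sigma_ja^l_j\ge0$ for every $j$, such that $\sigma_ja_j\le v_j$ for every
  $j$, with equality for more than $M/10$ indices.
\end{lemma}

Since the $a^l$ have a common sign pattern, $\sum_l|a^l|_1=|a|_1$.

\begin{proof}
  Let $b\equiv\lceil0.9M\rceil$. Call $\sigma$ bad if, for some set $B$ of $b$
  indices, the pair $(B\cap\{\sigma=1\},B\cap\{\sigma=-1\})$ is separated. By
  Lemma~\ref{lem:count} and the entropy bound on binomial sums, the proportion
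  of bad $\sigma$ is at most
  \[
    \binom Mb2^{-b}\sum_{j<D}\binom bj\le2^{(0.47-0.9+0.29)M}\le\frac12.
  \]
  If $\sigma$ is not bad, start from $a=0$. As long as at least $b$ indices
  satisfy $\sigma_ja_j<v_j$, they support an element of $\xN$ with the required
  signs. Add the largest admissible multiple of it. Each addition creates a new
  equality, and we stop with fewer than $0.9M$ strict inequalities.
\end{proof}

We may assume $\gamma_m(\xB)<\infty$. Fix $\gamma>\gamma_m(\xB)$ and put
$k\equiv400m$, so that $2k\le n\le4k$. Let $K_0\subset\xR^N$ be the closure of
$\{(b(V_i))_{i\le N}:b\in\aco(\xB)\}$, and enlarge it to
\[
  K\equiv K_0+\{u\in\xR^N:|u|_1\le k\gamma\}.
\]
We view the compact symmetric convex set $K$ as a class of functions on $[N]$.
For a probability measure $\rho$ on $[N]$, let
\[
  G_j(\rho)\equiv\min_{|S|\le j}\ \max\{\rho|f|:f\in K,\ f=0\text{ on }S\},
  \qquad G_j\equiv\sup_\rho G_j(\rho)<\infty.
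\]
We shall bound each of $G_{2k}$ and $G_{3k}$ in terms of the other.

{\em Step~1: small configurations.} We prove that for each integer $r\ge2$
there is $L_r$, depending only on $r$, with the following property. For all
$z_1,\ldots,z_M\in[N]$ with $M\le rk$, there is $J\subset[M]$ with $|J|\le k$
such that
\begin{equation}
  \label{eq:span}
  f\in K\text{ and }f(z_j)=0\text{ for all }j\in J
  \quad\Longrightarrow\quad\sum_{j=1}^M|f(z_j)|\le L_rk\gamma.
\end{equation}

First, $\gamma_{20m}(K)\le201\gamma$. Tuples with a repetition contribute zero
to~\eqref{eq:gamma}. On $20m$ distinct indices, apply Lemma~\ref{lem:freeze}
with $v\equiv1$ to the cone $\{a\ne0:\|a\|_{K_0}\le\gamma|a|_1\}$, which has
order $m$. We get $a$ with $\max_j|a_j|\le1$, $|a|_1\ge2m$ and
$\|a\|_{K_0}\le\gamma|a|_1$. Hence
$\|a\|_K\le\gamma|a|_1+k\gamma\le201\gamma|a|_1$.

Now let $I\subset[M]$ with $|I|>k$, and identify $a\in\xR^I$ with
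$\sum_{j\in I}a_j\Dirac(z_j)$. Define a norm on $\xR^I$ by
\[
  \|u\|_*\equiv\max\{\langle a,u\rangle:a\in[-1,1]^I,\
  \|a\|_K\le201\gamma|I|\}\le|u|_1.
\]
The cone $\{a\ne0:\|a\|_K\le201\gamma|a|_1\}$ has order $20m\le|I|/20$. By
Lemma~\ref{lem:freeze}, $\|\sigma\|_*\ge|I|/10$ for at least half of the
$\sigma$. Elton's theorem, applied to the canonical basis, gives $T\subset I$
with $|T|\ge c|I|$. For $f\in K$ and $u\equiv(f(z_j))_{j\in I}$, we obtain
\[
  c\,|u\1_T|_1\le\|u\1_T\|_*\le\|u\|_*+|u\1_{I\setminus T}|_1
  \le201\gamma rk+|u\1_{I\setminus T}|_1.
\]
Start from $I=[M]$ and replace $I$ by $I\setminus T$ until $|I|\le k$. This
takes at most $\lceil c^{-1}\log r\rceil$ rounds. Combining the inequalities of
the successive rounds gives~\eqref{eq:span}, with $J$ the final set.

{\em Step~2: from $3k$ points to $2k$ points.} We show that
\begin{equation}
  \label{eq:down}
  G_{2k}\le(1+L_3)G_{3k}+L_3\gamma.
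\end{equation}
Fix $\rho$, and let $S$ attain $G_{3k}(\rho)$. Step~1, applied to the elements
of $S$, gives $J\subset S$ with $|J|\le k$. Let $H\equiv\{i:\rho_i>1/k\}$, so
that $|J\cup H|\le2k$. Suppose that $f\in K$ vanishes on $J\cup H$. Then
$|f\1_S|_1\le L_3k\gamma$. It follows that $\rho|f\1_S|\le L_3\gamma$ and,
thanks to the enlargement, that $f\1_S\in L_3K$. So $f-f\1_S$ belongs to
$(1+L_3)K$ and vanishes on $S$, whence $\rho|f-f\1_S|\le(1+L_3)G_{3k}$. This
proves~\eqref{eq:down}.

{\em Step~3: from $2k$ points to $3k$ points.} Let $\theta\equiv1/(2+2L_3)$,
and fix a universal integer $r\ge2$ with $er<\exp((r-1)\theta/8)$. We show that
\begin{equation}
  \label{eq:up}
  G_{3k}\le\max(\theta G_{2k},\,2L_r\gamma).
\end{equation}
Fix $\rho$ such that $\tau\equiv G_{3k}(\rho)>\theta G_{2k}$. For
$R\subset[N]$ with $|R|\le k$, let $\Phi_R$ be the convex hull of the compact
set
\[
  \{|f|:f\in K,\ f=0\text{ on }R,\ \rho|f|\ge\tau\}.
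\]
Let $\rho'$ be any probability measure on $[N]$, and let $S'$ attain
$G_{2k}(\rho')$. Since $|R\cup S'|\le3k$, some $f\in K$ vanishing on $R\cup S'$
has $\rho|f|\ge\tau$. This $f$ also has $\rho'|f|\le G_{2k}$. Thus
$\max_{\rho'}\min_{\phi\in\Phi_R}\rho'\phi\le G_{2k}$. By the minimax theorem
there is $\phi_R\in\Phi_R$ with
\[
  0\le\phi_R\le G_{2k}\ \text{ on }[N],\qquad\rho\phi_R\ge\tau.
\]
The passage from $|f|$ to $\phi_R$ removes the tall and narrow peaks that a
random sample would miss.

Draw $z_1,\ldots,z_{rk}$ independently from $\rho$. For $J\subset[rk]$ with
$|J|=k$, put $R(J)\equiv\{z_j:j\in J\}$. Conditionally on $(z_j)_{j\in J}$,
Chernoff's bound gives
\[
  P\Big(\sum_{j\notin J}\phi_{R(J)}(z_j)\le\frac{(r-1)k\tau}{2}\Big)
  \le\exp\Big(-\frac{(r-1)k\tau}{8G_{2k}}\Big)<(er)^{-k}.
\]
There are at most $(er)^k$ such sets $J$. So for some realization, all these
sums exceed $(r-1)k\tau/2$. For this realization take $J$ as
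in~\eqref{eq:span}, enlarged to size $k$. Since $\phi_{R(J)}$ is a convex
combination of functions $|f|$ to which~\eqref{eq:span} applies, the
corresponding sum is at most $L_rk\gamma$. Hence $\tau\le2L_r\gamma$, which
proves~\eqref{eq:up}.

{\em Step~4: concluding.} Since $G_{2k}$ is finite, \eqref{eq:down}
and~\eqref{eq:up} imply $G_{2k}\le C'\gamma$ with $C'$ universal. Let $\rho$ be
uniform on $[N]$. Let $S$ attain $G_{2k}(\rho)$, and enlarge it to size $n$.
For $f\in K_0$, the function $f-f\1_S$ vanishes on $S$ and belongs to
$\max(1,|f\1_S|_1/(k\gamma))K$. Therefore
\[
  \rho|f|\le C'\gamma+\frac{C'}{k}|f\1_S|_1+\frac1N|f\1_S|_1
  \le C\Big(\gamma+\frac1n|f\1_S|_1\Big),\qquad C\equiv4C'+1.
\]
Let $\gamma$ decrease to $\gamma_m(\xB)$ along a sequence. One set $S$ occurs
infinitely often, and it satisfies~\eqref{eq:L1}. Finally, by the minimax
theorem and~\eqref{eq:L1},
\[
  \min_{y\in[-C,C]^S}\max_{f\in K_0}
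  \Big(\frac1N\sum_{i=1}^NY_if_i-\frac1n\sum_{i\in S}y_if_i\Big)
  =\max_{f\in K_0}\Big(\frac1N\sum_{i=1}^NY_if_i-\frac Cn|f\1_S|_1\Big)
  \le C\gamma_m(\xB).
\]
As $K_0$ is symmetric, this is~\eqref{eq:pseudo}. \qed

\section{Proof of Theorem~\ref{thm:HT}}

Here $\lesssim$ hides universal constants, and we may assume
$\gamma_1<\infty$. It is enough to prove the theorem, for every class, with
\eqref{eq:HT} replaced by
\begin{equation}
  \label{eq:HTbis}
  \|\eta-\pi\|_{\xF}\lesssim\sum_{m=1}^n\gamma_m.
\end{equation}
Indeed, we then apply~\eqref{eq:HTbis} to the functions $i\mapsto f(O_i)/\pi_i$
on $[N]$. Their shattering scales are at most $\gamma_m/\min_i\pi_i$, as one
sees by multiplying the coefficients in~\eqref{eq:gamma} by the $\pi_i$. By
separation, as in the proof of Theorem~\ref{thm:main}, it is enough to find for
each $\lambda\in\xR^N$ one $\eta\in\{0,1\}^N$ with sum $n$ that
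satisfies~\eqref{eq:HTbis} and
$\langle\lambda,\eta\rangle\ge\langle\lambda,\pi\rangle$.

First apply Proposition~\ref{pr:core} to $x=\pi$, with $r=2$ and the cone
$\xN_{n,\lambda}$ of order $3n$. We get $y\in[0,1]^N$ with at most $768n$
non-zero coordinates and $\|y-\pi\|_{\xF}\le4n\gamma_n$.

Then round by partial colorings. Suppose that $y$ has $M\ge60$ coordinates in
$(0,1)$. On these coordinates, apply Lemma~\ref{lem:freeze} to the cone
$\xN_{\lfloor M/60\rfloor,\lambda}$, with $v_i=1-y_i$ if $\sigma_i=1$ and
$v_i=y_i$ otherwise. The vector $y+a$ lies in $[0,1]^N$, has at most $0.9M$
fractional coordinates, and $\|a\|_{\xF}\le M\gamma_{\lfloor M/60\rfloor}$.
Repeat until $M<60$. The successive values satisfy
$M_j\le10(M_j-M_{j+1})$, so the accumulated error is at most
\[
  10\sum_{u=1}^{768n}\gamma_{\max(1,\lfloor u/60\rfloor)}
  \lesssim\sum_{m=1}^n\gamma_m.
\]

So far $\sum_iy_i$ and $\langle\lambda,y\rangle$ are unchanged. The remaining
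fractional coordinates have an integer sum. They therefore form a convex
combination of $0$-$1$ vectors with this sum, and one of these vectors does not
decrease $\langle\lambda,y\rangle$. Substituting it adds at most $60\gamma_1$
to the error. \qed

\section{Proofs of the remaining statements}

\begin{proof}[Proof of Corollary~\ref{co:lossless}]
  Clearly (b) implies (a), and (a) implies (c) by~\eqref{eq:twosided}. Under
  (c), $u_N\equiv\sup_{m\ge\sqrt N}\sqrt m\,\gamma_m$ tends to zero. Take
  $m\equiv\lceil\max(\sqrt N,Nu_N)\rceil$ and $n\equiv800m=o(N)$. Then
  $\sqrt N\,e(n,N)\le4\sqrt{u_N}$, which gives (b). The last statement follows
  from the two bounds of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:facts}]
  By the Varshamov-Gilbert bound, there is a set $\Omega\subset\{\pm1\}^m$ of at
  least $e^{m/8}$ vectors, any two of which differ in more than $m/4$ places.

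  (i) If $\gamma_m>\eps$, then on some $m$ points $\aco(\xF)$ realizes all the
  vectors $\eps\omega$, $\omega\in\Omega$. Their mutual $L^1$ distances under
  the uniform measure exceed $\eps/2$. So $H_1(\eps/4,\aco(\xF))\ge m/8$.

  (ii) Fix $\delta>0$ and $m$ points, and let $\rho$ be their empirical measure.
  Let $\Pi$ be the projection of $\xR^m$ onto the orthogonal complement of a
  $\delta$-net of $\xF$ in $L^2(\rho)$, of size at most
  $\exp H_2(\delta,\xF)$. Let $a\equiv\Pi Z$ with $Z$ standard Gaussian. For $m$
  large, $E|a|_1\ge\sqrt{2/\pi}\operatorname{tr}\Pi\ge m/2$. The set $\Pi\xF$
  lies in the $L^2(\rho)$ ball of radius $\delta$, so Dudley's bound gives
  $E\|a\|_{\xF}\lesssim\sqrt m\int_0^\delta\sqrt{1+H_2(\eps,\xF)}\,d\eps$. Hence
  $\limsup_m\sqrt m\,\gamma_m$ is at most a constant times this integral. Let
  $\delta\to0$.

  (iii) Take $2m$ points $o_{j,\pm1}$ on which the minimum in~\eqref{eq:gamma}
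  exceeds $8\eps$. For $\omega\in\Omega$, form a data set with
  $\lfloor N/m\rfloor$ copies of each $o_{j,\omega_j}$, completed by copies of
  $o_{1,1}$. The difference $a$ of two such empirical measures has
  $|a|_1\ge(m/2)\lfloor N/m\rfloor/N\ge1/4$, so $\|a\|_{\xF}>2\eps$. These data
  sets must therefore have distinct summaries.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:tmle}]
  Convergence is in outer probability, and $\|\cdot\|$ is the norm of
  $L^2(P_0)$. Every function to which we apply $\Pn$ is a signed sum of at most
  four elements of $\xB\cup Y\xB$. These sums form a Donsker class
  \cite[Section~2.10]{vdVW}, over which $\Pn-P_N=o(1/\sqrt N)$ uniformly.

  Let $Q$ be $Q_n$ or $Q_n^*$. Then $\Pn\ell(Q)\le\Pn\ell(Q_0)$, so Pinsker's
  inequality gives
  \[
    2\|Q-Q_0\|^2\le P_0(\ell(Q)-\ell(Q_0))
    \le(P_0-P_N)(\ell(Q)-\ell(Q_0))+o(1/\sqrt N).
  \]
  The right-hand side is $O_P(1/\sqrt N)$, hence
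  $\|\ell(Q)-\ell(Q_0)\|=o_P(1)$. By asymptotic equicontinuity, the right-hand
  side is then $o_P(1/\sqrt N)$. Thus $\|Q-Q_0\|=o_P(N^{-1/4})$. In the same
  way, $\|g_n-g_0\|=o_P(N^{-1/4})$.

  Since $|h_{g_n}|\ge1$, we have
  $|t_n|\le\|\logit Q_n^*-\logit Q_n\|=o_P(1)$. So with probability tending to
  one, $t_n$ is an interior minimizer and $\Pn h_{g_n}(Y-Q_n^*)=0$. On this
  event $\psi_n^*=\Pn f_n$, where $f_n\equiv h_{g_n}(Y-Q_n^*)+\Delta Q_n^*$.
  Therefore
  \[
    \psi_n^*-\psi_0=(P_N-P_0)f_n
    +P_0\big[(h_{g_0}-h_{g_n})(Q_n^*-Q_0)\big]+o_P(1/\sqrt N).
  \]
  The second term is $o_P(1/\sqrt N)$ by the Cauchy-Schwarz inequality. By
  {\bf A1}, $\|f_n-(D_0+\psi_0)\|=o_P(1)$, so the first term equals
  $P_ND_0+o_P(1/\sqrt N)$. The central limit theorem and Slutsky's lemma give
  the coverage.
\end{proof}

\end{document}
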